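# Minimax Kullback-Leibler Rates in Poisson Regression without a Bound on the Intensity

Claude

*Autonomous unpublished manuscript*

Running title: Poisson regression without intensity bounds

**Abstract**

We estimate the log-mean $f$ of $n$ Poisson counts on a regular grid of dimension $d$, with no uniform bound on $f$. A single wavelet estimator satisfies a Kullback-Leibler oracle inequality at every $f$. For Besov smoothness $\nu=sd$ and integrability $p$, its risk is governed by the $L_\rho$ norm of $e^f$, where $1/\rho=2s+1-2/p$, and a local lower bound shows that this is the right quantity. We deduce minimax rates over Besov bodies, with no logarithmic gap. For $s<1/p$ they differ from the Gaussian ones: the rate is $n^{-2sp/(p+2)}$ when the average intensity is bounded, and $(\log n)^{-p/(1-sp)}$ when it is not. On the line $s=1/p$ the exponent can depend on the radius of the body. For balls of bounded variation in dimension $d\ge2$ we obtain the exact minimax constant.

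**Keywords and phrases:** Adaptive estimation, Besov body, bounded variation, Kullback-Leibler risk, minimax rate, oracle inequality, Poisson regression, unbounded intensity, wavelets.

## 1 Introduction

Count data often have a large dynamic range. In an astronomical image, for instance, a few sources may exceed the background by several orders of magnitude. The logarithmic link suits such data, but its risk theory usually assumes a bounded log-mean, and the constants grow exponentially with the bound.

Let $\mathcal X$ be the regular grid with $n=2^{Jd}$ points in the torus $[0,1)^d$, $J\ge 2$. We observe independent Poisson variables $Y(x)$, $x\in\mathcal X$, with means $e^{f(x)}$. We write $\int g=n^{-1}\sum_x g(x)$, $|E|=\int 1_E$ and $\|g\|_r=(\int|g|^r)^{1/r}$. The loss and the minimax risk are

$$K(f,g)=\int \big(e^g-e^f-e^f(g-f)\big),\qquad \mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,K(f,\hat f).$$

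In (Leblanc & Letué 2006), wavelet maximum likelihood estimators are selected by penalization, for $d=1$. An oracle inequality is proved when $\|f\|_\infty\le B$, with a penalty exponential in $B$ and models of dimension below $\sqrt n$. Two questions come out of that work. The first is whether the exponential factor is meaningful; its authors drop it in their simulations. The second is their conjecture that, over Besov classes with $\nu\ge1/2$ and $p\le2$, the Kullback-Leibler risk behaves like the quadratic one. They propose the exponent $2\nu'/(2\nu'+1)$, with $\nu'=\nu-1/p+1/2$.

The two questions are linked, since Besov balls with $\nu<d/p$ are not uniformly bounded. Our aim is to answer both without assuming a bound $B$. Put $s=\nu/d$. When $1/\rho=2s+1-2/p$ is positive, we prove that, up to an explicit remainder,

$$\mathbb E\,K(f,\hat f)\le C\big(\|f\|_{s,p,p}^2\,\|e^f\|_\rho\big)^{1/(2s+1)}\,n^{-2s/(2s+1)} \tag{1.1}$$

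for every $f$, where $\|\cdot\|_{s,p,q}$ is the Besov norm. Over a Besov body of radius $L$ we obtain, in particular, the following rates.

| Smoothness | Assumption on $e^f$ | Order of $\mathcal R_n$ |
|---|---|---|
| $s>1/p$, or $s=1/p$ and $q<\infty$ | none | $n^{-2s/(2s+1)}$ |
| $s=1/p$, $q=\infty$, Haar basis, $L$ above a critical radius $L_c$ | none | $n^{-2s/(2s+L/L_c)}$ |
| $s<1/p$ | $\int e^f$ bounded | $n^{-2sp/(p+2)}$ |
| $s<1/p$ | none | $(\log n)^{-p/(1-sp)}$ |

The Gaussian quadratic rate is $n^{-2s/(2s+1)}$ throughout the range $s>1/p-1/2$ (Donoho & Johnstone 1998). On uniformly bounded classes the two losses are equivalent, and in this range the exponent involves $\nu$ rather than $\nu'$. Without a uniform bound, the table shows that the analogy with the quadratic risk itself fails.

In (Kolaczyk & Nowak 2004) and (Brown, Cai & Zhou 2010), adaptive Besov rates are obtained for intensities bounded above and below. In (Antoniadis & Bigot 2006) the log-intensity lies in a Besov ball with $\nu>d/p$, hence is bounded. The Besov results of (Chen 2022) require $\nu>d/p$ and known bounds. In (Li, Yi & Neykov 2025), minimax rates are characterized for star-shaped classes contained in a fixed box.

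In (Birgé 2007) and (Reynaud-Bouret & Rivoirard 2010), the estimators use no bound on the intensity. There the losses are Hellinger and quadratic, and smoothness is imposed on $e^{f/2}$ or $e^f$, which gives different classes. In (Sadhanala, Bassett, Sharpnack & McDonald 2024), total variation penalties on $f$ are analysed in terms of the tail parameters of the noise. To our knowledge, (1.1) and the last three rows of the table are new.

Two of our tools are borrowed. The estimator is a Poisson version of the progressive mixture (Barron 1987; Yang & Barron 1999; Catoni 2004), analysed through an identity found in (Atar & Weissman 2012). The exponent $\rho$ is familiar from weighted approximation and eigenvalue counting (Birman & Solomyak 1980), and the splitting argument in Proposition 6.2 follows an idea of (Cwikel 1977).

Section 2 describes the bases and the classes. Section 3 gives the estimator and the oracle inequality, and Section 4 the lower bounds and minimax rates. Section 5 treats images of bounded variation. Proofs are in Section 6 and technical lemmas in the Appendix.

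## 2 Wavelets and Besov bodies

### 2.1 Orthogonal wavelets on the grid

Let $v_j=2^{-jd}$ be the volume of a dyadic cube of level $j$. The cubes of level $J$ are the points of $\mathcal X$. We consider functions $\psi_\lambda$ on $\mathcal X$, with supports $S_\lambda$, indexed by $\Lambda=\Lambda_0\cup\dots\cup\Lambda_{J-1}$. In a formula involving $\lambda$, the letter $j$ denotes its level.

**Assumption 1.** *The functions $v_j^{-1/2}\psi_\lambda$ form an orthonormal basis for $\int$, and the constant $1$ is one of those of level $0$. Each $\lambda\in\Lambda_j$ is attached to a dyadic cube of level $j$, and each such cube receives between $1$ and $2^d$ indices. For some $A$ independent of $n$, $\|\psi_\lambda\|_\infty\le A$, and $S_\lambda$ lies within distance $A2^{-j}$ of its cube.*

This holds for the Haar basis and for the periodized discrete Daubechies bases (Daubechies 1992). It implies the following, for some $A_1=A_1(A,d)\ge1$.

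- **(P1)** $|S_\lambda|\le A_1v_j$, and each point lies in at most $A_1$ supports of level $j$.
- **(P2)** A dyadic cube $Q$ meets at most $A_1(1+|Q|/v_j)$ supports of level $j$.
- **(P3)** A dyadic cube with $|Q|\ge A_1v_j$ contains at least $|Q|/(A_1v_j)$ disjoint supports of level $j$.

### 2.2 Besov bodies

Write $f=\sum_\lambda c_\lambda\psi_\lambda$, so that $c_\lambda=v_j^{-1}\int f\psi_\lambda$. For $s>0$, $0<p<\infty$ and $0<q\le\infty$, put

$$\|f\|_{s,p,q}=\Big\|\Big(v_j^{1/p-s}\big(\textstyle\sum_{\lambda\in\Lambda_j}|c_\lambda|^p\big)^{1/p}\Big)_{j}\Big\|_{\ell_q},\qquad \mathcal B^s_{p,q}(L)=\{f:\|f\|_{s,p,q}\le L\}.$$

This is the usual wavelet norm of $B^\nu_{p,q}$, $\nu=sd$, at the resolution of the grid. Its power $\min(1,p,q)$ is subadditive, and

$$\|u\|_{s,p,q}\le Cn^s\|u\|_\infty. \tag{2.1}$$

For $f\in\mathcal B^s_{p,\infty}(L)$ and $t>0$, Markov's inequality gives

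$$\#\{\lambda:|c_\lambda|\ge t\}\le J\,(L/t)^p\,n^{(1-sp)_+}. \tag{2.2}$$

### 2.3 Notations

Put $\delta=1/(AA_1J)$. By (P1), changing every coefficient by at most $\delta$ changes a function by at most $1$. Define

$$H(f)=\sum_{\lambda:\,|c_\lambda|\ge\delta}\log(n+|c_\lambda|).$$

Let $N(f)$ be the smallest size of a partition of $\mathcal X$ into dyadic cubes on each of which the oscillation of $f$ is at most $1$. By (2.2), uniformly over $\mathcal B^s_{p,\infty}(L)$,

$$H(f)=O\big(n^{(1-sp)_+}\log^{p+2}n\big). \tag{2.3}$$

For the Haar basis, $N(f)$ obeys the same bound. Indeed, it suffices to split the cubes that contain the support of a wavelet with $|c_\lambda|\ge\delta/2$. For any basis, $N(f)$ is bounded over an equicontinuous family.

## 3 Wavelet model aggregation

### 3.1 Wavelet models

Assign each count to one of two samples by a fair coin. This gives $Y=Y'+Y''$, where $Y'$ and $Y''$ are independent Poisson vectors with mean $e^f/2$.

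A model is a quadruple $m=(z^0,T,a,z)$, with $z^0,z\in\mathbb Z^\Lambda$, $T=(T_0,\dots,T_J)\in\mathbb Z^{J+1}$ and $a$ a positive integer. It defines

$$g_0=\delta\sum_\lambda z^0_\lambda\psi_\lambda,\qquad y_j=\exp\big(\min(g_0,T_J)-T_j\big),$$

$$\theta_\lambda=v_j^{-1}\int_{S_\lambda}y_j(1+\log^2y_j),\qquad W_\lambda=nv_je^{T_j}\theta_\lambda .$$

Let $g$ be the function $\sum_\lambda z_\lambda W_\lambda^{-1/2}\psi_\lambda$, clipped pointwise to $[g_0-1,g_0+1]$. The candidate attached to $m$ is

$$f_m=g\ \text{ on }\{g_0\le T_J\},\qquad f_m=\log\big(2(Y''+1)\big)\ \text{ on }\{g_0>T_J\}.$$

Thus $g_0$ is a rough sketch of $f$. It determines the precision $W_\lambda^{-1/2}$ of each coefficient, which is finer in bright regions. The brightest points are estimated one by one.

### 3.2 Choice of the weights

Put $\ell(k)=3\log(2+|k|)$, so that $\sum_{k\in\mathbb Z}e^{-\ell(k)}\le1$. For $\pi\in(0,1]^\Lambda$ let

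$$\Delta^\pi(z)=\sum_\lambda\pi_\lambda+\sum_{\lambda:\,z_\lambda\ne0}\big(\log(1/\pi_\lambda)+\ell(z_\lambda)\big).$$

Then $\sum_ze^{-\Delta^\pi(z)}\le\prod_\lambda e^{-\pi_\lambda}(1+\pi_\lambda)\le1$. We write $\Delta^{1/n}$ when all $\pi_\lambda$ equal $1/n$. The weight of $m$ is

$$\Delta_m=\Delta^{1/n}(z^0)+\ell(T_0)+\sum_{j=1}^J\ell(T_j-T_{j-1})+\ell(a)+\Delta^\pi(z),\qquad \pi_\lambda=\min(1,\theta_\lambda^a).$$

Summing over $z$ first shows that $\sum_me^{-\Delta_m}\le1$.

Give each count of $Y'$ an independent uniform time in $[0,1/2]$. Holding $Y''$ fixed, let $\hat\mu_t$ be the posterior mean of $e^{f_m}$ given the counts up to time $t$, for the prior proportional to $e^{-\Delta_m}$. We define

$$\hat f=\log\Big(2\int_0^{1/2}\hat\mu_t\,dt\Big),\qquad \hat m\in\arg\min_m\Big\{\sum_x\big(\tfrac12e^{f_m(x)}-Y'(x)f_m(x)\big)+2\Delta_m\Big\}.$$

Both procedures depend only on the data and the basis. We make no claim about their computing cost.

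### 3.3 Oracle inequality

For $\rho,\sigma,p>0$ put

$$\alpha=\frac12-\frac1{2\rho},\qquad D_\rho(f,\sigma)=\int\min\{n,(n\sigma^2e^f)^\rho\},\qquad \phi_p(t)=\min\{t^p,\log(2+t)\},$$

$$\mathrm{Rem}_\rho(f)=\log n+H(f)+1_{\{\rho\le1\}}\,N(f)\log^2n .$$

**Theorem 3.1.** *Let Assumption 1 hold and let $\rho,p>0$ satisfy $p\alpha<1$. There is $C=C(A,d,\rho,p)$ such that, for every $f:\mathcal X\to\mathbb R$ and every $\sigma>0$,*

$$n\,\mathbb E\,K(f,\hat f)\le C\Big\{D_\rho(f,\sigma)+\sum_\lambda\phi_p\Big(\frac{v_j^\alpha|c_\lambda|}{\sigma}\Big)+\mathrm{Rem}_\rho(f)+\log(2+|\log\sigma|)\Big\}.$$

*The same bound holds for the Hellinger risk $n\,\mathbb E\int(e^{f/2}-e^{f_{\hat m}/2})^2$ of the penalized maximum likelihood estimator.*

The term $D_\rho$ is the dimension of a model whose local resolution grows with the intensity, up to one parameter per point. The sum over $\lambda$ is the approximation term.

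**Corollary 3.1.** *Let $s,p>0$ and $1/\rho=2s+1-2/p>0$. With $C=C(A,d,s,p)$, every $f$ satisfies*

$$\mathbb E\,K(f,\hat f)\le C\big(\|f\|^2_{s,p,p}\|e^f\|_\rho\big)^{1/(2s+1)}n^{-2s/(2s+1)}+C\,\mathrm{Rem}_\rho(f)/n .$$

For the Sobolev classes of (Leblanc & Letué 2006), where $d=1$ and $p=2$, the intensity enters the main term through $\big(\int e^{f/(2\nu)}\big)^{2\nu/(2\nu+1)}$.

## 4 Lower bounds and minimax rates on Besov bodies

Assumption 1 is in force from now on. The first result is a lower bound near an arbitrary function.

**Theorem 4.1.** *Let $s,p,\rho$ be as in Corollary 3.1, so that $\alpha=1/p-s$. There are $c,C>0$, depending only on $A,d,s,p$, such that for every $f_0$, every $L>0$ and every $0<\sigma\le\min(1,n^{-\alpha})$,*

$$n\,\mathcal R_n\big(\{f:\|f-f_0\|_{s,p,p}\le L,\ \|f-f_0\|_\infty\le1\}\big)\ge c\min\{D_\rho(f_0,\sigma),(L/\sigma)^p\}-CN(f_0).$$

When $\|f_0\|_{s,p,p}\le L$ and $\sigma$ equalizes the two terms, this matches Theorem 3.1 up to constants and remainders. For a fixed continuous $f_0$ and $n$ large, the equalizing $\sigma$ is admissible. The lower bound on $\mathcal R_n$ then becomes $c(L^2\|e^{f_0}\|_\rho)^{1/(2s+1)}n^{-2s/(2s+1)}$, with $c$ independent of $f_0$ and $L$.

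In the remaining statements $n\to\infty$ and the other parameters are fixed. We first replace the uniform bound on the intensity by a moment bound.

**Theorem 4.2.** *Let $s<1/p$, $0<r<\infty$, $M>1$ and $\zeta=2/p+1/r$. For $\mathcal F=\{f\in\mathcal B^s_{p,q}(L):\|e^f\|_r\le M\}$,*

$$\mathcal R_n(\mathcal F)\asymp\begin{cases}n^{-2s/(2s+1)}&\text{if }2s+1>\zeta,\\[2pt] n^{-2s/(2s+1)}(\log n)^{2(1/p-1/q)_+/(2s+1)}&\text{if }2s+1=\zeta,\\[2pt] n^{-2s/\zeta}&\text{if }2s+1<\zeta.\end{cases}$$

The case $r=1$ says that the expected total count is at most $Mn$. It always falls in the third regime. Next we make no assumption on the intensity.

**Theorem 4.3.** *Let $\mathcal F=\mathcal B^s_{p,q}(L)$.*

*(i) If $s>1/p$, or if $s=1/p$ and $q<\infty$, then $\mathcal R_n(\mathcal F)\asymp n^{-2s/(2s+1)}$.*

*(ii) If $s<1/p$, then $\mathcal R_n(\mathcal F)\asymp(\log n)^{-p/(1-sp)}$. More precisely, put $V_n(t)=\max_{f\in\mathcal F}|\{f\ge t\}|$. For every $\eta\in(0,s)$,*

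$$\big(\tfrac12-o(1)\big)V_n\big((2s+\eta)\log n\big)\le\mathcal R_n(\mathcal F)\le\big(\tfrac12+o(1)\big)V_n\big((2s-\eta)\log n\big). \tag{4.1}$$

In the case left, the rate depends on the radius, hence on the choice among equivalent norms. We settle it for the Haar basis only.

**Theorem 4.4.** *For the Haar basis and $s=1/p$, put $L_c=d\log2\,/\,(2^d-1)^{(1-1/p)_+}$. Then*

$$\mathcal R_n\big(\mathcal B^s_{p,\infty}(L)\big)\asymp\begin{cases}n^{-2s/(2s+1)}&\text{if }L<L_c,\\ n^{-2s/(2s+1)}\log n&\text{if }L=L_c,\\ n^{-2s/(2s+L/L_c)}&\text{if }L>L_c.\end{cases}$$

The single estimator $\hat f$ attains all the rates of Theorems 4.2 to 4.4. The constant $1/2$ in (4.1) is attained by a variant that uses $s$ and $\eta$.

## 5 An example: images of bounded variation

Let $d\ge2$. Put $\mathrm{TV}(f)=n^{1/d-1}\sum|f(x)-f(x')|$, the sum running over the edges of the periodic grid, and

$$\mathcal T(L)=\Big\{f:\ \big|\textstyle\int f\big|+\mathrm{TV}(f)\le L\Big\}.$$

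With Gaussian noise, the minimax quadratic risk over this class is $n^{-1/d}$ up to logarithms (Hütter & Rigollet 2016; Sadhanala, Wang & Tibshirani 2016).

**Corollary 5.1.** *For all $L>0$ and $M>1$,*

$$\mathcal R_n\big(\{f\in\mathcal T(L):\textstyle\int e^f\le M\}\big)\asymp n^{-2/(3d)},\qquad \mathcal R_n(\mathcal T(L))\sim\dfrac12\Big(\dfrac{L}{4\log n}\Big)^{d/(d-1)}.$$

For planar images, the Gaussian rate $n^{-1/2}$ thus becomes $n^{-1/3}$ under a photon budget proportional to the number of pixels. With no budget, the risk is equivalent to $L^2/(32\log^2n)$.

## 6 Proofs

### 6.1 Proof of the oracle inequality given in Theorem 3.1

The probabilistic part is contained in the next proposition, proved in Section 6.3.

**Proposition 6.1.** *Let $(f_m)$ be a countable family of deterministic functions, with $\sum_me^{-\Delta_m}\le1$. Let $Y'$ have independent Poisson coordinates with mean $\varepsilon e^f$. Define $\hat f$ and $\hat m$ as in Section 3.2, with $\varepsilon$ in place of $1/2$. Then, for every $m$,*

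$$n\,\mathbb E\,K(f,\hat f)\le nK(f,f_m)+\frac{\Delta_m}\varepsilon,\qquad n\,\mathbb E\int(e^{f/2}-e^{f_{\hat m}/2})^2\le nK(f,f_m)+\frac{2\Delta_m}\varepsilon .$$

We apply it conditionally on $Y''$. It then suffices to bound $n\,\mathbb E\,K(f,f_m)+\Delta_m$ for one model.

**Choice of the model.** Since $p\alpha<1$, we can fix $b>\max(1,\rho)$ with $2b/(b-1)\ge p$. Put

$$\kappa=\min\{n,(n\sigma^2e^f)^\rho\},\qquad D=D_\rho(f,\sigma)=\int\kappa,\qquad t_\lambda=v_j^\alpha|c_\lambda|/\sigma .$$

With $[\cdot]$ denoting rounding towards zero, take

$$z^0_\lambda=[c_\lambda/\delta],\qquad T_j=\Big\lceil\log\frac{v_j^{-1/\rho}}{n\sigma^2}\Big\rceil,\qquad a=\lceil b\rceil,\qquad z_\lambda=[W_\lambda^{1/2}c_\lambda].$$

As $v_J=1/n$ and $2\alpha=1-1/\rho$, these choices give

$$\|f-g_0\|_\infty\le1,\qquad \big|\log y_j-\rho^{-1}\log(v_j\kappa)\big|\le2,\qquad W_\lambda c_\lambda^2\le e\,\theta_\lambda t_\lambda^2. \tag{6.1}$$

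The increments of $T$ are bounded, so

$$\Delta_m-\Delta^\pi(z)\le C\{H(f)+\log n+\log(2+|\log\sigma|)\}. \tag{6.2}$$

**Loss at the bright points.** On $\{g_0>T_J\}$ we have $\kappa\ge e^{-\rho}n$, so this set has at most $e^\rho D$ points. By Lemma 7.1, each contributes at most $2$ to $n\,\mathbb E\,K(f,f_m)$.

**Loss at the other points.** Put $\xi_\lambda=z_\lambda W_\lambda^{-1/2}-c_\lambda$ and $h=\sum_\lambda \xi_\lambda\psi_\lambda$. The function $f$ lies in the clipping band, so $|g-f|\le\min(2,|h|)$. The loss at a point of $\{g_0\le T_J\}$ is therefore at most $2e^fh^2$.

By (6.1), at each point the sequence $(\log y_j)_j$ is within $2$ of an arithmetic progression of step $-d\log2/\rho$. Hence $\sum_j(1+\log^2y_j)^{-1}\le C$. The Cauchy-Schwarz inequality and (P1) give

$$h^2\le C\sum_\lambda \xi_\lambda^2\,(1+\log^2y_j)\,1_{S_\lambda}.$$

On $\{g_0\le T_J\}$ we have $e^f\le e^{1+T_j}y_j$ for every $j$. The total loss at these points is thus at most $C\sum_\lambda W_\lambda \xi_\lambda^2$. By the rounding rule and (6.1), we conclude that

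$$n\,\mathbb E\,K(f,f_m)\le CD+C\sum_\lambda\min(1,\theta_\lambda t_\lambda^2). \tag{6.3}$$

**Cost of one coefficient.** Dropping the index $\lambda$, we claim that

$$\min(1,\theta t^2)+\pi+1_{\{z\ne0\}}\big(\log(1/\pi)+\ell(z)\big)\le C\big(\phi_b(\theta)+\phi_p(t)\big). \tag{6.4}$$

If $\max(\theta,t)\le1$, Young's inequality gives $\theta t^2\le\theta^b+t^{2b/(b-1)}\le\theta^b+t^p$. Otherwise $\phi_b(\theta)+\phi_p(t)\ge1$. This handles the first term. The second is at most $\min(1,\theta^b)$.

If $z\neq0$, then $e\theta t^2\ge1$ by (6.1). Hence $1/\theta\le et^2$ and $\max(\theta,t)\ge e^{-1/3}$. The first inequality bounds the third term by $C\log(2+\max(\theta,t))$. The second shows that this is at most the right-hand side of (6.4).

It remains to sum $\phi_b(\theta_\lambda)$ over all levels without losing a factor $J$.

**Proposition 6.2.** *For the model above, $\sum_\lambda\phi_b(\theta_\lambda)\le CD+C\,1_{\{\rho\le1\}}N(f)\log^2n$.*

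Together with (6.2), (6.3) and (6.4), this proves the theorem. □

### 6.2 Proof of Corollary 3.1

Put $L=\|f\|_{s,p,p}$ and

$$D_0=\max\{1,(nL^2\|e^f\|_\rho)^{1/(2s+1)}\},\qquad \sigma^2=D_0^{1/\rho}/(n\|e^f\|_\rho).$$

Then $D_\rho(f,\sigma)\le D_0$. Since $\alpha=1/p-s$, we also have $\sum_\lambda t_\lambda^p=(L/\sigma)^p\le D_0$. By (2.1), $|\log\sigma|\le C(\log n+\|f\|_\infty)$. Finally $\|f\|_\infty\le\max_\lambda|c_\lambda|/\delta$, so $\log(2+|\log\sigma|)\le C\,\mathrm{Rem}_\rho(f)$. □

### 6.3 Proofs of the propositions

#### 6.3.1 Proof of Proposition 6.1

Decreasing the weights, we may assume $\sum_me^{-\Delta_m}=1$. Put $\mu=e^f$ and $\mu_m=e^{f_m}$. The counts $Y_t(x)$ up to time $t\le\varepsilon$ are independent Poisson processes with rates $\mu(x)$. Let

$$Z_t(y)=\sum_me^{-\Delta_m}\prod_x\mu_m(x)^{y(x)}e^{-t\mu_m(x)},\qquad F(t)=\mathbb E\log\frac{\prod_x\mu(x)^{Y_t(x)}e^{-t\mu(x)}}{Z_t(Y_t)} .$$

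At $y=Y_t$ we have $\hat\mu_t(x)=Z_t(y+1_x)/Z_t(y)$ and $\partial_t\log Z_t(y)=-\sum_x\hat\mu_t(x)$.

For $t$ in a compact subset of $(0,\infty)$, $|\log Z_t(y)|$ grows at most polynomially in $y$. To see this, keep one term for the lower bound and use $u^ke^{-tu}\le(k/t)^k$ for the upper bound. By convexity in $t$, the same holds for $\partial_t\log Z_t$. Dynkin's formula therefore gives, for $0<t_0<\varepsilon$,

$$F(\varepsilon)-F(t_0)=\int_{t_0}^\varepsilon\mathbb E\sum_x\Big(\mu\log\frac\mu{\hat\mu_t}-\mu+\hat\mu_t\Big)(x)\,dt .$$

Now $F(t_0)\ge0$, since it is a Kullback-Leibler divergence. Keeping one term of $Z_\varepsilon$ gives $F(\varepsilon)\le\varepsilon nK(f,f_m)+\Delta_m$. Let $t_0\to0$. The first claim follows, because the loss is convex in the estimated mean and $e^{\hat f}=\varepsilon^{-1}\int_0^\varepsilon\hat\mu_t\,dt$.

For the second claim we use the argument of (Kolaczyk & Nowak 2004). The minimizer $\hat m$ exists, since the likelihood is bounded and only finitely many weights lie below any given level. Let $U_m$ be the likelihood ratio of $f_m$ to $f$, and $h_m^2=\sum_x(\sqrt\mu-\sqrt{\mu_m})^2$. Since $\mathbb E\,U_m^{1/2}=e^{-\varepsilon h_m^2/2}$, summing over $m$ gives

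$$\mathbb E\big[U_{\hat m}^{1/2}e^{\varepsilon h_{\hat m}^2/2-\Delta_{\hat m}}\big]\le1 .$$

By Jensen's inequality and the definition of $\hat m$,

$$\varepsilon\,\mathbb E\,h_{\hat m}^2\le\mathbb E[-\log U_{\hat m}+2\Delta_{\hat m}]\le\varepsilon nK(f,f_m)+2\Delta_m .\qquad□$$

#### 6.3.2 Proof of Proposition 6.2

Put $\tau_j=v_j\kappa$. If $G(\tau)=\min(\tau^{\beta_1},\tau^{\beta_2})$ with $\beta_2<1<\beta_1$, summing two geometric series gives

$$\sum_jv_j^{-1}G(v_jk)\le Ck\qquad\text{for all }k>0. \tag{6.5}$$

Choose $\eta>0$ so small that $\beta_1=b(1/\rho-\eta)>1$, and also $1/\rho+\eta<1$ when $\rho>1$. By (6.1),

$$y_j(1+\log^2y_j)\le C\tau_j^{1/\rho-\eta}1_{\{\tau_j\le1\}}+C\tau_j^{1/\rho+\eta}1_{\{\tau_j>1\}}. \tag{6.6}$$

*Case $\rho>1$.* Take $\beta_2=1/\rho+\eta$. Write $\theta_\lambda\le\theta'_\lambda+\theta''_\lambda$ according to the two terms of (6.6). The function $\phi_b$ is nondecreasing and $\phi_b(u)\le\min(u^b,2u)$. Applying Jensen's inequality to $(\theta'_\lambda)^b$, with $|S_\lambda|\le A_1v_j$, we obtain

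$$\phi_b(\theta_\lambda)\le C\big((\theta'_\lambda)^b+\theta''_\lambda\big)\le Cv_j^{-1}\int_{S_\lambda}G(\tau_j).$$

By (P1) and (6.5), the sum over $\lambda$ is at most $C\int\kappa$.

*Case $\rho\le1$.* Take $\beta_2=1/2$ and a partition attaining $N(f)$. For each of its cubes let $k_Q=\max_Q\kappa$, so that $k_Q\le e^\rho\min_Q\kappa$ and $k_Q\le n$. Bounding the integrand of $\theta_\lambda$ by its maximum, (6.6) yields

$$\phi_b(\theta_\lambda)\le C\sum_{Q:\,Q\cap S_\lambda\ne\emptyset}\min\{G(v_jk_Q),\log n\}.$$

By (P2) and (6.5), the sum over $\lambda$ is at most $C\sum_Q(J\log n+|Q|k_Q)\le CN(f)\log^2n+CD$. □

### 6.4 Proof of the lower bound given in Theorem 4.1

**Lemma 6.1.** *Let $I\subset\Lambda$ index wavelets with disjoint supports, and let $0\le a_\lambda\le1/A$. Let $\mathcal F$ be the set of functions $f_0+\sum_{\lambda\in I}u_\lambda\psi_\lambda$ with $0\le u_\lambda\le a_\lambda$. Then, for an absolute constant $c>0$,*

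$$n\,\mathcal R_n(\mathcal F)\ge c\sum_{\lambda\in I}\min(1,\mathcal I_\lambda),\qquad \mathcal I_\lambda=na_\lambda^2\int e^{f_0}\psi_\lambda^2 .$$

*Proof.* This is Assouad's method (Tsybakov 2009). Decrease $a_\lambda$ until $\mathcal I_\lambda\le1$, and draw the $u_\lambda$ independently and uniformly in $\{0,a_\lambda\}$. Put $h_\lambda^2=\sum_xe^{f_0}(e^{a_\lambda\psi_\lambda/2}-1)^2$, which lies between $\mathcal I_\lambda/8$ and $\mathcal I_\lambda/2$.

The loss dominates $(e^{f/2}-e^{\hat f/2})^2$ pointwise. So the losses on $S_\lambda$ under the two values of $u_\lambda$ add up to at least $h_\lambda^2/2$. Given the other coordinates, the two laws have Hellinger affinity $e^{-h_\lambda^2/2}$, hence a common part of mass at least $e^{-h_\lambda^2}/2$. The Bayes risk on $S_\lambda$ is thus at least $h_\lambda^2e^{-h_\lambda^2}/8$. □

Take a partition attaining $N(f_0)$ and put $k_Q=\min_{Q}\min\{n,(n\sigma^2e^{f_0})^\rho\}$. Then $\sum_Q|Q|k_Q\ge e^{-\rho}D_\rho(f_0,\sigma)$.

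For each cube with $|Q|k_Q\ge2^dA_1$, let $j\le J-1$ be the largest level with $v_jk_Q\ge1$. Then $v_jk_Q\le2^d$, and by (P3) the cube contains at least $|Q|k_Q/(2^dA_1)$ disjoint supports of level $j$. Altogether we obtain at least $cD_\rho(f_0,\sigma)-N(f_0)$ wavelets. If there are more than $\lfloor(L/\sigma)^p\rfloor$, keep that many.

Take $a_\lambda=\sigma v_j^{-\alpha}/A$, which is at most $1/A$ by the condition on $\sigma$. The perturbations have Besov norm at most $L$ and uniform norm at most $1$. On $Q$ we have $n\sigma^2e^{f_0}\ge v_j^{-1/\rho}$, so $\mathcal I_\lambda\ge A^{-2}v_j^{1-2\alpha-1/\rho}=A^{-2}$. Lemma 6.1 concludes. □

### 6.5 Proof of Theorem 4.2

#### 6.5.1 Upper bounds

We have $sp>2s/\zeta$. By (2.3), $H(f)/n$ is therefore negligible in all three regimes.

*(a) Suppose $r>1$ and $2s+1>\zeta$.* This covers the first regime, where $r>1$ is automatic. The argument is valid for every $s>0$.

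Take $\rho=r$, so that $1/p<\alpha+s$. By Hölder's inequality we may decrease $p$, at the cost of a constant in $L$, so as to have $\alpha<1/p<\alpha+s$. Put $D_0=n^{1/(2s+1)}$ and $\sigma=D_0^{-s-\alpha}$. Then $D_\rho(f,\sigma)\le M^rD_0$ and

$$\sum_{\lambda\in\Lambda_j}t_\lambda^p\le Cv_j^{-1}(v_jD_0)^{p(s+\alpha)}.$$

Since $p(s+\alpha)>1$, the levels with $v_jD_0\le1$ contribute $O(D_0)$. At any other level, the bound $\phi_p(t)\le C\log(2+t^p)$ and concavity give a contribution of at most $Cv_j^{-1}\log(2+v_jD_0)$. These also sum to $O(D_0)$.

*(b) Suppose $2s+1=\zeta$.* Then $r>1$. Apply Corollary 3.1 with $\rho=r$ and $\|f\|_{s,p,p}\le J^{(1/p-1/q)_+}L$.

*(c) Suppose $2s+1<\zeta$.* Consider any $\rho$ with $\alpha<1/p-s$, and put $\sigma^2=n^{-2\alpha}/w$, where $w$ is a fixed positive power of $n$. The bounds on $\sum_{\Lambda_j}t_\lambda^p$ now increase geometrically with $j$. Theorem 3.1 gives, on $\mathcal B^s_{p,\infty}(L)$,

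$$\mathbb E\,K(f,\hat f)\le C\int\min\{1,(e^f/w)^\rho\}+Cw^{p/2}n^{-sp}+C\,\mathrm{Rem}_\rho(f)/n. \tag{6.7}$$

Since $s<1/p$ and $2s+1<\zeta$, such a $\rho$ can be chosen larger than $\max(1,r)$. The integral is then at most $(M/w)^r$. The choice $w^r=n^{2s/\zeta}$ makes both main terms of order $n^{-2s/\zeta}$.

#### 6.5.2 Lower bounds

Below, $c_1$ and then $c_2$ are sufficiently small positive constants.

*(a)* Apply Lemma 6.1 with $f_0=0$, a level with $v_j\asymp n^{-1/(2s+1)}$, $\#I\asymp1/v_j$ and $a_\lambda=c_2v_j^s$. The perturbations lie in $\mathcal B^s_{p,q}(L)$ and tend to zero uniformly, and $\mathcal I_\lambda\asymp1$. This gives the lower bound $n^{-2s/(2s+1)}$ for all $s,p,q$.

*(b)* Let $2s+1=\zeta$ and $q>p$. Put $i_0=\lfloor c_0J\rfloor$, where $c_0>0$ and $2c_0+1/(2s+1)<1$. For $i_0\le i<2i_0$, choose dyadic cubes $Q_i$ of level $i$ such that the functions $\chi_{Q_i}$ of Lemma 7.3 have disjoint supports. Define

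$$e^{B_i}=c_1(i_0v_i)^{-1/r},\qquad f_0=\sum_if_{Q_i,B_i}.$$

By that lemma, $\|f_0\|_{s,p,q}\to0$ and $\|f_0-\sum_iB_i\chi_{Q_i}\|_\infty\to0$. In particular $\int e^{rf_0}\le1+Cc_1^r+o(1)$, and $c_1$ is chosen with $1+Cc_1^r<M^r$.

Choose $k=2^{j_0d}$ with $k^{2s+1}\asymp n\,i_0^{-1/r-2/q}$. For large $n$ we have $2i_0+j_0\le J$. In each $Q_i$ take a number of order $k$ of disjoint supports of level $i+j_0$, with

$$a_\lambda=c_2(ne^{B_i}v_i/k)^{-1/2}=o(1).$$

Then $\mathcal I_\lambda\asymp1$. Since $1/p-s=1/2-1/(2r)$, the norm of the perturbation at level $i+j_0$ is at most

$$C(v_i/k)^{1/p-s}k^{1/p}a_\lambda\le Cc_2\,k^{s+1/2}n^{-1/2}i_0^{1/(2r)}\le Cc_2\,i_0^{-1/q}.$$

All the perturbed functions therefore belong to $\mathcal F$. Lemma 6.1 gives $n\mathcal R_n\ge c\,i_0k$, which is the claimed order.

*(c)* Let $2s+1<\zeta$. Take one dyadic cube with $|Q|\asymp n^{-2s/\zeta}$, so that $n|Q|\to\infty$. Put $e^B=c_1|Q|^{-1/r}$ and $f_0=f_{Q,B}$. Take a number of order $n|Q|$ of disjoint supports of level $J-1$ in $Q$, with $a_\lambda=c_2|Q|^{1/(2r)}$. Then $\mathcal I_\lambda\asymp1$, and the perturbations have norm at most $Cc_2n^s|Q|^{\zeta/2}\le Cc_2$. As in (b), the perturbed functions belong to $\mathcal F$, so $\mathcal R_n\ge c|Q|$. □

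### 6.6 Proof of Theorem 4.3

Let $f_{<j}$ denote the part of the expansion of $f$ with levels below $j$.

**Part (i).** By the two items (a) of Section 6.5, it suffices to bound $\|e^f\|_2$ over the body. If $s>1/p$, then $\|f\|_\infty\le C$. If $s=1/p$ and $q<\infty$, Hölder's inequality gives $\|f_{<j}\|_\infty\le Cj^\beta$, with $\beta=(1-1/q)_+<1$. By Lemma 7.2, $|\{f\ge Cj^\beta+1\}|\le Cv_j$, and this set is empty for $j=J$. Hence

$$\int e^{2f}\le C+C\sum_jv_je^{2C(j+1)^\beta}\le C' .$$

**Part (ii): order of $V_n$.** Let $t\asymp\log n$. We have $\|f_{<j}\|_\infty\le C_1v_j^{s-1/p}$. Take the largest $j$ for which this bound is at most $t/2$. Lemma 7.2 gives

$$V_n(t)\le Ct^{-p}v_j^{sp}\le Ct^{-p/(1-sp)}.$$

Conversely, $\int\psi_\lambda^2=v_j$ and (P1) show that $\psi_\lambda^2\ge1/(2A_1)$ on a set of measure at least $v_j/(2A^2)$. Take the first level with $Lv_j^{s-1/p}\ge t\sqrt{2A_1}$. One of the two functions $\pm Lv_j^{s-1/p}\psi_\lambda$ gives the reverse bound. Thus $V_n(t)\asymp t^{-p/(1-sp)}$.

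That $\hat f$ attains this order follows from (6.7), with $\rho>1$ and $w=n^s$. Indeed, the integral there is at most $V_n(\frac s2\log n)+n^{-s\rho/2}$.

**Upper bound in (4.1).** Split the counts so that $Y'$ has mean $\varepsilon e^f$, with $\varepsilon=1/\log n$. Put $t=(2s-\eta)\log n$. For $z\in\mathbb Z^\Lambda$ let $g=\delta n^{-s+\eta/4}\sum_\lambda z_\lambda\psi_\lambda$. Use the candidate equal to $g$ on $\{g\le t+1\}$ and to $\log((Y''+1)/(1-\varepsilon))$ elsewhere, with weight $\Delta^{1/n}(z)$.

Rounding the coefficients of $f$ towards zero gives $\|g-f\|_\infty\le n^{-s+\eta/4}$. By (2.2), the weight is at most $n^{1-p\eta/4}$ times a power of $\log n$. On $\{g\le t+1\}$ the loss per point is $O(n^{-\eta/2})$. Elsewhere $f\ge t$, and by Lemma 7.1 the expected loss per point is at most $1/2+o(1)$. Proposition 6.1 now bounds the risk by $(1/2+o(1))V_n(t)+O(n^{-c})$ for some $c>0$. The last term is negligible.

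**Lower bound in (4.1).** Let $f_1\in\mathcal F$ attain $V_n((2s+\eta)\log n)$, and let $E$ be the corresponding level set. Put $f_0=f_1(2s+\eta/2)/(2s+\eta)$. For large $n$, (2.1) shows that $f_0+u\in\mathcal F$ whenever $\|u\|_\infty\le n^{-s-\eta/8}$.

The means at the points of $E$ can therefore vary independently, in intervals $[\mu_-,\mu_+]$ which satisfy, uniformly over $E$,

$$\mu_+/\mu_-\to1,\qquad(\mu_+-\mu_-)^2/\mu_+\to\infty .$$

Put a squared cosine prior on each interval. The Bayes estimator $\hat\mu$ stays in the interval, so its loss is at least $(\hat\mu-\mu)^2/(2\mu_+)$. The van Trees inequality (Gill & Levit 1995) bounds the mean square error below by the inverse of the sum of the mean Fisher information and the prior information. Here it gives

$$\mathbb E(\hat\mu-\mu)^2\ge\Big(\frac1{\mu_-}+\frac{4\pi^2}{(\mu_+-\mu_-)^2}\Big)^{-1}.$$

Each point of $E$ thus contributes at least $1/2-o(1)$. □

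### 6.7 Proof of Theorem 4.4

Put $\gamma=(2^d-1)^{(1-1/p)_+}$ and $r=L_c/L$. Then $e^{\gamma Lj}=v_j^{-1/r}$ and $\zeta=2/p+1/r=2s+L/L_c$.

**Upper bounds.** At each point, $2^d-1$ Haar wavelets of a given level are nonzero, with values $\pm1$. Hence $\|f_{<j}\|_\infty\le\gamma Lj+L$. Lemma 7.2 gives

$$|\{e^f>w\}|\le Cw^{-r}\ \text{ for all }w>0,\qquad \|e^f\|_\infty\le Cn^{1/r}. \tag{6.8}$$

By Section 2.3, $\mathrm{Rem}_\rho(f)$ is at most a power of $\log n$, for every $\rho$.

- If $r>1$, then $\|e^f\|_{r'}$ is bounded for $1<r'<r$, and item (a) of Section 6.5.1 applies.
- If $r=1$, then $\|e^f\|_1\le CJ$ and $\|f\|_{s,p,p}^2\le L^2J^{2s}$. Apply Corollary 3.1 with $\rho=1$.
- If $r<1$, use (6.7) with $r<\rho<1$ and $w^r=n^{2s/\zeta}$. By (6.8), the integral is at most $Cw^{-r}$.

**Lower bounds.** The case $r>1$ is item (a) of Section 6.5.2. For the others, fix nested dyadic cubes $Q_i$ of level $i$. There is a combination $h_i$ of the nonconstant wavelets of $Q_i$, with coefficients of $\ell_p$ norm $L$, such that $h_i=\gamma L$ on $Q_{i+1}$ and $|h_i|\le\gamma L$. Put $f_0=\sum_{i<i_0}h_i$. Then

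$$e^{f_0}=v_{i_0}^{-1/r}\ \text{ on }Q_{i_0},\qquad e^{f_0}\ge cv_i^{-1/r}\ \text{ on }Q_i\setminus Q_{i+1},\quad i<i_0 .$$

Since $q=\infty$, the levels from $i_0$ onwards remain available for perturbations.

If $r<1$, choose $v_{i_0}\asymp n^{-2s/\zeta}$ and perturb inside $Q_{i_0}$ as in item (c) of Section 6.5.2.

If $r=1$, choose $k=2^{j_0d}\asymp n^{1/(2s+1)}$ and $i_0=\min(j_0,J-j_0)$. For each $i<i_0$, take a number of order $k$ of disjoint supports of level $i+j_0$ in $Q_i\setminus Q_{i+1}$, with $a_\lambda=c_2k^{-s}$. The perturbed functions lie in the body, and $\mathcal I_\lambda\ge cnk^{-2s-1}\ge c'$. Lemma 6.1 gives $n\mathcal R_n\ge c\,i_0k\asymp k\log n$. □

### 6.8 Proof of Corollary 5.1

Use the Haar basis, with $s=1/d$ and $p=1$. The $L_1$ Poincaré inequality on dyadic cubes and the bound $\mathrm{TV}(\psi_\lambda)\le Cv_j^{1-1/d}$ give the classical inclusions

$$\mathcal B^s_{1,1}(cL)\subset\mathcal T(L)\subset\mathcal B^s_{1,\infty}(CL).$$

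The first claim follows from Theorem 4.2 with $r=1$ and $\zeta=3$.

The proof of (4.1) uses only (2.1), (2.2), the subadditivity of a power of the norm, and the logarithmic order of $V_n$. It therefore applies to $\mathcal T(L)$. As $2ds=2$, it remains to show that, for this class,

$$V_n(t)\sim\big(L/(2dt)\big)^{d/(d-1)}\qquad\text{when }t\asymp\log n .$$

For the lower bound take $f=t1_E$ with $E$ a cube, so that $\mathrm{TV}(f)=2dt|E|^{1-1/d}$ and $\int f=t|E|\to0$.

For the upper bound we use the edge-isoperimetric inequality on the discrete torus (Bollobás & Leader 1991). It states that, for $|E|\le1/2$,

$$\mathrm{TV}(1_E)\ge\min_{1\le k\le d}2k|E|^{1-1/k}.$$

For small $|E|$ the minimum is attained at $k=d$. By Poincaré's inequality $\|f\|_1\le CL$, so $|\{f>\sqrt t\}|\to0$ uniformly over the class. The coarea formula then gives

$$L\ge\int_{\sqrt t}^t\mathrm{TV}(1_{\{f>u\}})\,du\ge2d\,(t-\sqrt t)\,|\{f\ge t\}|^{1-1/d}.\qquad□$$

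## 7 Appendix

### 7.1 Estimation of a single mean

**Lemma 7.1.** *Let $X$ be Poisson with mean $\mu$, and let $R(\mu)=\mathbb E[\mu\log\frac\mu{X+1}-\mu+X+1]$. Then $R(\mu)\le1$ and $\limsup_{\mu\to\infty}R(\mu)\le1/2$.*

*Proof.* The variable $U=\mu/(X+1)$ has mean $1-e^{-\mu}\le1$. Hence

$$R(\mu)=1+\mu\,\mathbb E\log U\le1-\mu\,\mathbb E[U-1-\log U].$$

The variable $\mu(U-1-\log U)$ is nonnegative and converges in law to $\chi^2_1/2$. Fatou's lemma concludes. □

### 7.2 Tails of the fine scales

**Lemma 7.2.** *For $f\in\mathcal B^s_{p,\infty}(L)$, $0\le j\le J$ and $t>0$, we have $|\{|f-f_{<j}|\ge t\}|\le C(L/t)^pv_j^{sp}$.*

*Proof.* By (P1), a point of this set lies in some $S_\lambda$ of level $i\ge j$ with $|c_\lambda|\ge t/(2AA_1(1+i-j)^2)$. At level $i$ there are at most $C(L/t)^p(1+i-j)^{2p}v_i^{sp-1}$ such indices. Multiply by $A_1v_i$ and sum over $i$. □

### 7.3 Plateaus

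**Lemma 7.3.** *Let $s<1/p$ and $B\ge1$. Let $Q$ be a dyadic cube of level $i$, and put $\chi_Q=(1-2^i\,\mathrm{dist}(\cdot,Q))_+$. There is a function $f_{Q,B}$ with*

$$\|f_{Q,B}-B\chi_Q\|_\infty\le J^{-2},\qquad\|f_{Q,B}\|_{s,p,q}\le C(BJ)^C\,|Q|^{\min(1,\,1/p-s)}.$$

*Proof.* Consider the coefficients of $B\chi_Q$. At a level $j\le i$, at most $C$ are nonzero, each bounded by $CB|Q|/v_j$. The norm of this level is at most $CB|Q|^{\min(1,1/p-s)}$.

At a level $j>i$, at most $C|Q|/v_j$ coefficients are nonzero. Since $\int\psi_\lambda=0$ and $\chi_Q$ is $2^i$-Lipschitz, each is bounded by $CB2^{i-j}$. The norm of this level is at most $CB|Q|^{1/p-s}2^{(j-i)ds}$.

Define $f_{Q,B}$ by deleting the levels with $2^{j-i}>C_1BJ^2$. For $C_1$ large, (P1) gives the first bound. Summing over the remaining levels gives the second. □
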